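# Loss of Accuracy in Reductions between Matrix Games and Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix games, $l^\infty$ linear approximation and $l^1$ linear approximation are equivalent as exact problems. We bound the accuracy that is lost in passing from one to another. By a reduction we mean an affine map of one solution set onto another, followed in the case of games by a rounding that does not see the payoffs. The error is the duality gap for games with payoffs in $[-1,1]$, and the relative error for approximation problems. For problems of size $N$ and the best reductions of polynomial size, the worst-case factor by which the error grows has order

- $N/\log N$ from games to $l^\infty$ approximation, and from games to $l^1$ approximation;
- $N/\log N$ from $l^1$ to $l^\infty$ approximation, and from $l^\infty$ to $l^1$ approximation;
- between $\sqrt N/\log N$ and $\sqrt N$ from either approximation problem to games.

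**Key words** Matrix games, Chebyshev approximation, least absolute deviations, reductions, extended formulations.

## Definitions

Let $f=(f_1,\ldots,f_N)$ be a list of affine functions on a real affine space. The $l^\infty$ (or *Chebyshev*) and $l^1$ *approximation problems* ask for a point $x$ minimizing $\|f(x)\|_\infty$ and $\|f(x)\|_1$, respectively. The *size* of the problem is $N$. We assume that $f$ is injective and that the minimum, written $\mathrm{opt}$, is positive. The *error* of $x$ is $\|f(x)\|/\mathrm{opt}-1$.

A *matrix game* is a matrix $A$ with entries in $[-1,1]$. Its *size* is the larger of its two dimensions. Its *points* are the pairs $(p,q)$ of mixed strategies, and the *error* of a pair is
$$\max_i (Aq)_i-\min_j (pA)_j. \tag{1}$$
In all three problems, the *solutions* are the points of error 0.

A *reduction* of a problem (the *source*) consists of a second problem (the *target*) and an affine map $\pi$, defined on the points of the target, which maps the solutions of the target onto the solutions of the source. The target and $\pi$ may depend on the source in any way. The *size* of the reduction is the size of the target.

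If the source is a game, $\pi(y)$ is a pair of real vectors which need not be strategies. We then apply a *rounding* $\rho$. This is any map from pairs of vectors to pairs of mixed strategies that fixes the latter and depends only on the dimensions of the game. The *standard rounding* replaces negative entries by 0 and rescales each vector to sum 1 (a zero vector is replaced by the uniform strategy).

A point $y$ of the target is *decoded* to $\rho(\pi(y))$ if the source is a game, and to $\pi(y)$ otherwise. The *loss* of a reduction is the least $L$ such that every point of error $\eta$ is decoded to a point of error at most $L\eta$. The loss is infinite if there is no such $L$.

We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$, $[n]=\{1,\ldots,n\}$ and $q(S)=\sum_{j\in S}q_j$. *Hoeffding's lemma* says that $\mathbf E\,e^{a\theta}\le e^{a^2K^2/2}$ if $\theta$ has mean 0 and takes values in an interval of length $2K$. By *Hoeffding's inequality*, a sum of $n$ independent variables of this kind is at least $u>0$ with probability at most $e^{-u^2/(2nK^2)}$.

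## Statement of results

Vaserstein (2006) reduced an $m$ by $n$ game to a Chebyshev problem of size $2m+2n+3$ and to an $l^1$ problem of size $4m+4n+6$. His bijections between solutions are affine, so both are reductions in the above sense. He deduced that the two approximation problems reduce to each other with a linear increase in size, and he proposed solving games by $l^1$ methods. For related exact equivalences with linear programming, see Bloomfield and Steiger (1983), Adler (2013), von Stengel (2024), and Adler and von Stengel (2026).

Many methods for linear approximation return only a point of error $\eta$, at a cost polynomial in $1/\eta$; see Ene and Vladu (2019). For such methods the loss of a reduction matters as much as its size. We know of no earlier lower bounds on the loss between these classes. Our first result concerns Vaserstein's Theorem 1.

**Theorem 1.** Let $N$ be even, let $M\ge1$, and fix a rounding. There is a 2 by $N$ game with the following property. In every reduction of it to a Chebyshev problem of size at most $M$, some point of error at most $225\ln(20M)/N$ is decoded to a pair of error at least $1/10$.

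Our main result concerns his Theorem 2. Here the bad point is sent to a genuine pair of mixed strategies, so rounding plays no part.

**Theorem 2.** (a) For every $C\ge1$ there is a $C'$ such that, for all large $N$, some game of size at most $N$ has the following property. In every reduction of it to an $l^1$ problem of size at most $N^C$, the map $\pi$ sends some point of error at most $C'\ln N/N$ to a pair of mixed strategies of error at least $2/5$.

(b) There is an absolute constant $c>0$ such that the following holds for large $N$ and $N\le M\le\exp(N^{1/8})$. For some game of size at most $N$, every reduction to an $l^1$ problem of size at most $M$ has loss at least $cN\ln^2N/\ln^3M$.

The two approximation problems are just as far from each other.

**Theorem 3.** Let $N$ be even. There are an $l^1$ problem and a Chebyshev problem, both of size $N$, with the following property. For every $K>1$ and every reduction of either one to a problem of size $M$ in the other norm, some point of error at most $K^2\ln(2M)/(N-1)$ is decoded to a point of error $K-1$.

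For polynomial size, all these bounds have the right order.

**Theorem 4.** Let $1\le b\le N$ be an integer and $\kappa=\lceil N/b\rceil$. In each of the four directions covered by Theorems 1–3, every source of size $N$ has a reduction of size at most $4\kappa2^b$ and loss at most $6\kappa$. For games the standard rounding is used. For approximation problems the construction uses a number $U$ with $\mathrm{opt}\le U\le2\,\mathrm{opt}$.

Taking $b=1$ gives linear size and loss $O(N)$. Polynomial size gains a factor of order $\log N$, and no more. Theorems 1, 3 and 4 also show that, in the three directions other than from games to $l^1$, the optimal loss has order $N/\log M$ throughout the range $N^2\le M\le 2^N$.

Reductions to games behave differently.

**Theorem 5.** Every $l^1$ or Chebyshev problem of size $N\ge2$ has a reduction to a game of size at most $N^3$ with loss $O(\sqrt N)$. Conversely, let $N$ be even and $2\le M\le e^{N/64}$. In each of the two norms there is a problem of size at most $N$ all of whose reductions to games of size at most $M$ have loss at least $\sqrt N/(46\ln M)$.

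Thus, for fixed $C\ge3$ and reductions of size at most $N^C$, the optimal worst-case loss has the following order.

| source | to games | to $l^\infty$ | to $l^1$ |
|---|---|---|---|
| games | | $N/\log N$ | $N/\log N$ |
| $l^\infty$ | between $\sqrt N/\log N$ and $\sqrt N$ | | $N/\log N$ |
| $l^1$ | between $\sqrt N/\log N$ and $\sqrt N$ | $N/\log N$ | |

The closest earlier work is on the size of extended formulations: Braun, Fiorini, Pokutta and Steurer (2015), Braun, Pokutta and Zink (2019), and Kwan, Sauermann and Zhao (2022). Bounds on size alone cannot give our theorems, since all our solution sets have $O(N)$ facets.

We borrow several ideas from this area. The use of signed densities in Theorem 2 follows Chan, Lee, Raghavendra and Steurer (2016) and Kothari, Meka and Raghavendra (2017). The density in part (a) is a version of that of Grigoriev (2001) and Schoenebeck (2008), and the polynomial in part (b) is the one behind unique disjointness. The additional step is to show that, apart from residuals of negligible weight, each residual of the target can detect only $O(\log M)$ of the rows of the game.

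Theorem 5 uses the sparse strategies of Althöfer (1994) and Lipton and Young (1994), and the Gaussian polytopes of Gluskin (1989). The factor $\sqrt N$ is familiar from the approximation of symmetric convex bodies by polytopes (Barvinok, 2014).

## Proof of Theorem 1

We use the following fact here and in Theorem 3.

**Lemma 1.** Let $N=2n$. Let $y_j,y_j'$ ($j\in[n]$) be solutions of a Chebyshev problem of size at most $M$. Let $\theta_j$ be independent variables of mean 0, each with values in an interval of length $2K$. Then the error $\eta$ of the point
$$y=\frac1n\sum_{j=1}^n\Big(\frac{y_j+y_j'}2+\theta_j\frac{y_j-y_j'}2\Big) \tag{2}$$
satisfies $\mathbf E\exp(N\eta/K^2)\le2M$.

*Proof.* Scale so that $\mathrm{opt}=1$. Let $g$ be one of the functions $1\pm f_h$. Its values at solutions lie in $[0,2]$. Put
$$a_j=\tfrac12\big(g(y_j)+g(y_j')\big),\qquad d_j=\tfrac12\big(g(y_j)-g(y_j')\big).$$
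Then $|d_j|\le\min(1,a_j)$, so $d_j^2\le a_j$. Since $Ng(y)=2\sum(a_j+\theta_jd_j)$, Hoeffding's lemma gives
$$\mathbf E\exp\big(-Ng(y)/K^2\big)\le\exp\Big(\frac2{K^2}\sum_j(d_j^2-a_j)\Big)\le1.$$
Finally, $\eta$ is the largest of the at most $2M$ numbers $-g(y)$. ∎

Let $N=2n$ and index the columns by the pairs $(j,\pm1)$, $j\in[n]$. For $\sigma\in\{\pm1\}^n$ let $S=\{(j,\sigma_j):j\in[n]\}$. The game $A_\sigma$ has first row 0. Its second row is $-1/3$ on $S$ and 1 elsewhere.

The value of this game is 0. Its solutions are the pairs $(p_0,q)$, where $p_0$ is the first row and $q(S)\ge3/4$. Any pair $(p,q)$ has error at least
$$X=1-\tfrac43q(S).$$

Suppose that the theorem fails, and choose for each $\sigma$ a reduction of $A_\sigma$ that violates it. Choose solutions $y_j,y_j'$ of the target which $\pi$ maps to the pairs with row strategy $p_0$ and column strategies
$$e_{(j,\sigma_j)},\qquad \tfrac34e_{(j,\sigma_j)}+\tfrac14e_{(j,-\sigma_j)}.$$
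Take $\sigma$ uniformly at random. Independently, let each $\theta_j$ equal $12$ with probability $3/5$ and $-18$ with probability $2/5$. Define $y$ by (2). Lemma 1 with $K=15$ and Markov's inequality show that $y$ has error at most $225\ln(20M)/N$ with probability at least $9/10$.

Put $\tau_j=\sigma_j$ if $\theta_j=12$, and $\tau_j=-\sigma_j$ otherwise. The row part of $\pi(y)$ is $p_0$. Its column part has the entry $19/(8n)$ at $(j,\tau_j)$ and the entry $-11/(8n)$ at $(j,-\tau_j)$. So the decoded pair $(p,q)$ is a function of $\tau$ alone.

Given $\tau$, each column lies in $S$ with probability at most $3/5$. Hence $\mathbf E\,q(S)\le3/5$ and $\mathbf EX\ge1/5$. As $X\le1$, we have $X\ge1/10$ with probability at least $1/9$. Since $9/10+1/9>1$, both events occur for some $\sigma$ and $\theta$. This is a contradiction. ∎

## Proof of Theorem 2

We begin with a bound for signed averages of solutions. Consider an $l^1$ problem of size at most $M$ with $\mathrm{opt}=1$. Let $y_\omega$ be solutions, indexed by a uniformly random element $\omega$ of a finite set.

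The positive and negative parts of the entries of $f(y_\omega)$ form a probability vector $\mu_\omega$ with at most $2M$ entries. Put $m_h=\mathbf E\,\mu_\omega(h)$, and discard the indices with $m_h=0$. Then $\sum m_h=1$, and $\nu_h(\omega)=\mu_\omega(h)/m_h$ is a probability density bounded by $1/m_h$.

Let $\Delta$ be a real function of $\omega$ with mean 1. The point $y=\mathbf E\,\Delta(\omega)y_\omega$ is an affine combination of solutions, and $\|f(y)\|_1\le\sum_hm_h|\mathbf E\,\Delta\nu_h|$. Since $\sum_hm_h\mathbf E\,\Delta\nu_h=1$, we obtain
$$\text{error of }y\ \le\ 2\sum_hm_h\,(\mathbf E\,\Delta\nu_h)_-. \tag{3}$$

Our games are built from the following data.

- A finite abelian group $G$ and integers $1\le r\le d\le k$. The set $G^k$ carries the uniform distribution.
- A family of $s$ subsets $e\subset[k]$ of size $r$, and functions $F_e:G^k\to[-1,1]$, where $F_e$ depends only on the coordinates in $e$.
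- A number $v\in(-1,1)$ such that the average $F$ of the $F_e$ satisfies $F\le v$ everywhere.
- A function $D:G^k\to[-B,B]$ whose conditional mean, given the values of any set of at most $d$ coordinates, is at least 1.

In particular, $B\ge\mathbf ED\ge1$. Put $\varepsilon=\mathbf E(DF)/\mathbf ED-v$.

**Lemma 2.** For integers $n\ge1$ and $R\ge2$, put
$$t=\lceil20B^2k\ln(2n|G|)\rceil,\qquad w=\lceil20B^2\ln R\rceil.$$
Suppose that
$$6BMR\,(kw/n)^d\le1. \tag{4}$$
Then there is a game with $R+1$ rows and $s(n|G|)^r$ columns with the following property. In every reduction of it to an $l^1$ problem of size at most $M$, the map $\pi$ sends some point of error at most $2Bt/R$ to a pair of mixed strategies of error at least $\varepsilon$.

*Proof.* We shall choose an array of elements $a_{iuj}\in G$, where $i\in[R]$, $u\in[k]$, $j\in[n]$. For $\omega=(J,g)\in[n]^k\times G^k$ put
$$z_i(\omega)=(a_{iuJ_u}+g_u)_{u\in[k]}\in G^k.$$
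For a set $T\subset[R]$ of size $t$, call $J$ *bad for* $T$ if
$$\sum_{i\in T}D(z_i(J,g))<t/2\quad\text{for some }g.$$

*Step 1. The array can be chosen so that, for every $T$, the fraction of bad $J$ is at most $(kw/n)^d$.*

Call $J^1,\ldots,J^w$ a *sunflower* with core $Y\subset[k]$ if they agree in the coordinates in $Y$ and are pairwise different in each other coordinate.

Choose the entries of the array independently and uniformly. Fix $T$, a sunflower whose core $Y$ has fewer than $d$ elements, and $g^1,\ldots,g^w\in G^k$. Condition on the entries $a_{iuj}$ with $u\in Y$. The $tw$ variables
$$D(z_i(J^\ell,g^\ell)),\qquad i\in T,\ \ell\in[w],$$
then depend on disjoint sets of entries, so they are independent. Each has mean at least 1. By Hoeffding's inequality, their sum is below $tw/2$ with probability at most $\exp(-tw/(8B^2))$.

The number of choices for $T$, $Y$ and the pairs $(J^\ell,g^\ell)$ is at most
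$$R^t(2n|G|)^{kw}\le\exp\big(tw/(10B^2)\big).$$
So there is an array for which no $T$ has a sunflower of $w$ bad elements with a core of fewer than $d$ elements. Fix such an array.

Now fix $T$, and prescribe the values of $J$ on a set $Y$ of fewer than $d$ coordinates. Among the bad $J$ with these values, take a maximal family whose members are pairwise different in each coordinate outside $Y$. It has fewer than $w$ members. Every bad $J$ with the prescribed values agrees with some member in a coordinate outside $Y$. So these $J$ are covered by at most $kw$ prescriptions with one more coordinate.

Starting from $Y=\emptyset$ and repeating $d$ times, we cover all bad $J$ by at most $(kw)^d$ prescriptions of $d$ coordinates. Each prescription contains a fraction $n^{-d}$ of $[n]^k$. This proves Step 1.

*Step 2. If $\nu$ is a probability density in $\omega$ bounded by $2MR$, then $\mathbf E\,D(z_i)\nu<0$ for fewer than $t$ indices $i$.*

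Otherwise, let $T$ consist of $t$ such indices. By Step 1 and (4), the probability under $\nu$ that $J$ is bad for $T$ is some $\beta\le1/(3B)$. This gives the contradiction
$$0>\mathbf E\,\nu\sum_{i\in T}D(z_i)\ge(1-\beta)\frac t2-\beta Bt\ge0.$$

*Step 3. The game.* The rows are $0,1,\ldots,R$. A column consists of a set $e$ from the family and a pair $(j_u,g_u)\in[n]\times G$ for each $u\in e$. Its entry in row 0 is $v$. Its entry in row $i\ge1$ is the value of $F_e$ at $(a_{iuj_u}+g_u)_{u\in e}$.

Each $\omega$ agrees with exactly $s$ columns, one for each $e$. Let $q_\omega$ be the uniform distribution on these columns. Against $q_\omega$, row $i\ge1$ earns $F(z_i(\omega))\le v$. So $(p_0,q_\omega)$ is a solution, where $p_0$ is row 0.

Given a reduction, scale its target so that $\mathrm{opt}=1$, and choose solutions $y_\omega$ with $\pi(y_\omega)=(p_0,q_\omega)$. For $i\in[R]$ put
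$$\Delta_i=D(z_i)/\mathbf ED,\qquad y_i=\mathbf E\,\Delta_iy_\omega,\qquad q_i=\mathbf E\,\Delta_iq_\omega.$$
The shift $g$ makes $z_i$ uniform on $G^k$. Hence $\mathbf E\Delta_i=1$ and $\pi(y_i)=(p_0,q_i)$.

Given that $\omega$ agrees with a particular column, $r$ coordinates of $z_i$ are fixed and the others are uniform and independent. As $r\le d$, the conditional mean of $\Delta_i$ is positive. So $q_i$ is a mixed strategy. Row $i$ earns $\mathbf E(DF)/\mathbf ED=v+\varepsilon$ against $q_i$. Thus every pair $(p_0,q_i)$ has error at least $\varepsilon$.

It remains to find a $y_i$ with small error. We sum (3) over $i$, using $(\mathbf E\,\Delta_i\nu_h)_-\le B$. If $m_h\ge1/(2MR)$, then by Step 2 at most $t-1$ indices $i$ contribute for this $h$. The remaining $m_h$ add up to at most $1/R$. Hence the errors of $y_1,\ldots,y_R$ add up to at most
$$2B(t-1)+2BR\cdot\frac1R=2Bt,$$
and one of them is at most $2Bt/R$. ∎

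*Part (a).* Choose a prime $r\ge200$ such that $d=\lfloor r^2/8\rfloor$ satisfies $d/r>C+1$. Let $G=\mathbb Z/2$. Identify the $k=r^3$ coordinates with the points of $\mathbb F_r^3$. The family consists of the $s=r^4$ lines on which the first coordinate is not constant. Put
$$F_e(z)=b_e(-1)^{\sum_{u\in e}z_u},\qquad b_e=\pm1.$$
For random signs $b_e$, the probability that $F(z)>1/10$ for some $z$ is at most $2^{r^3}e^{-r^4/200}<1$. So we can fix signs for which $v=1/10$ is admissible.

For a set $I$ of lines, let $F_I=\prod_{e\in I}F_e$, and let $\partial I$ be the set of points lying on an odd number of lines of $I$. Up to sign, $F_I$ is the parity of the coordinates in $\partial I$. Two lines share at most one point. So if $|I|\le r/2$, each line of $I$ has more than $r/2$ points that lie on no other line of $I$. Therefore
$$|\partial I|\ge r|I|/2\qquad\text{when }|I|\le r/2. \tag{5}$$
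Put
$$D=1+\sum_{|I|\le r/4}F_I,$$
where the empty set is included in the sum.

Given the coordinates in a set $Y$ with $|Y|\le d$, the conditional mean of $D$ is $1+\sum_{I\in H}F_I$, where
$$H=\{I:\ |I|\le r/4,\ \partial I\subset Y\}.$$
The symmetric difference of two members of $H$ has at most $r/2$ lines, and its image under $\partial$ lies in $Y$. By (5) it has at most $r/4$ lines. So $H$ is a group. For each $z$, the map $I\mapsto F_I(z)$ is a character of $H$, and its sum is $0$ or $|H|$. The conditional mean is therefore at least 1.

By (5) again, $\mathbf EF_I=0$ when $1\le|I|\le r/2$. Hence $\mathbf ED=2$ and $\mathbf E(DF_e)=1$ for each $e$. This gives $\varepsilon=1/2-1/10=2/5$.

Take $B=\max|D|$, $M=N^C$, $R=N-1$ and $n=\lfloor\frac12(N/r^4)^{1/r}\rfloor$. The game has size at most $N$. The numbers $B,k,d$ depend only on $C$, so $t$ and $w$ are $O_C(\ln N)$. The left side of (4) is $N^{C+1-d/r+o(1)}$, which tends to 0. Lemma 2 gives (a).

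*Part (b).* Let $k$ be the least even integer with $k\ge60\ln M/\ln N$. For large $N$,
$$60\le k\le62\ln M/\ln N\le N^{1/8}.$$
Take $G=\mathbb Z/k$, $r=2$, $d=k/2$, and the family of all pairs. Let $x_u$ be the indicator of $z_u=0$, and let $W=\sum x_u$. Put
$$F_{\{u,u'\}}=-k^{-2}\Big(1-\frac k2(x_u+x_{u'})+k(k-1)x_ux_{u'}\Big).$$
These functions take values in $[-1,1]$, and their average is $F=-(W-1)^2/k^2$. We take $v=0$, $B=17$ and
$$D=1+16\cdot\mathbf 1_{W=1}-8\cdot\mathbf 1_{W=0}.$$

Fix the coordinates in a set $Y$ with $|Y|\le k/2$. If one of them is 0, then $W\ne0$. Otherwise the ratio of the conditional probabilities of $W=1$ and $W=0$ is $(k-|Y|)/(k-1)\ge1/2$. In both cases the conditional mean of $D$ is at least 1. Moreover,
$$k^2\,\mathbf E(DF)=8(1-1/k)^k-(1-1/k)\ge1,$$
so $\varepsilon\ge1/(17k^2)$.

Take $R=N-1$ and $n=\lfloor\sqrt N/k^2\rfloor$. The game has size at most $N$. For large $N$ we have $kw/n\le N^{-1/10}$. Hence $(kw/n)^d\le N^{-k/20}\le M^{-3}$, and (4) holds. Also $t=O(k\ln N)=O(\ln M)$. By Lemma 2, the loss is at least
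$$\frac{\varepsilon R}{2Bt}\ge\frac{cN\ln^2N}{\ln^3M}.\qquad∎$$

## Proof of Theorem 3

For the $l^1$ source, minimize $\sum_{j=1}^N|x_j|$ on the hyperplane $\sum x_j=1$. Its optimum is 1, and the unit vectors are solutions.

In a Chebyshev target, choose solutions $y_j,y_j'$ that map to $e_{2j-1},e_{2j}$. Define $y$ by (2), with $\theta_j=\pm K$ equally likely. Half the entries of $\pi(y)$ equal $(1+K)/N$ and half equal $(1-K)/N$. So $\pi(y)$ always has error $K-1$. By Lemma 1, some choice of signs gives $y$ an error of at most $K^2\ln(2M)/N$.

For the Chebyshev source, put $n=N-1$ and minimize $\max(1,|x_1|,\ldots,|x_n|)$. Its solutions form the cube $[-1,1]^n$.

In an $l^1$ target with $\mathrm{opt}=1$, choose solutions $y_\sigma$ that map to the vertices $\sigma\in\{\pm1\}^n$. For uniform $\sigma$, put
$$y_i=\mathbf E(1+K\sigma_i)y_\sigma.$$
Then $\pi(y_i)=Ke_i$, which has error $K-1$.

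We use the notation of (3), and let $b_h=\mathbf E\,\nu_h(\sigma)\sigma\in\mathbb R^n$. Jensen's inequality and Hoeffding's lemma give the standard bound
$$\exp\|b_h\|_2^2\le\mathbf E\,\nu_h\,e^{\langle b_h,\sigma\rangle}\le m_h^{-1}\exp\big(\|b_h\|_2^2/2\big).$$
Thus $\|b_h\|_2^2\le2\ln(1/m_h)$. Since $(1+a)_-\le a^2/4$ for every real $a$, (3) bounds the sum of the errors of $y_1,\ldots,y_n$ by
$$\frac{K^2}2\sum_hm_h\|b_h\|_2^2\le K^2\sum_hm_h\ln\frac1{m_h}\le K^2\ln(2M).$$
So one of these errors is at most $K^2\ln(2M)/n$. ∎

## Proof of Theorem 4

We split each index set of the source into at most $\kappa$ *blocks* of at most $b$ elements. Linear equations imposed on the variables below simply define the affine space on which the target lives. The bounds on size follow by counting the functions and using $N\le\kappa2^b$.

For a game we use variables $(p,q,v)$ with $\sum p_i=\sum q_j=1$, and $\pi$ keeps only $(p,q)$. The *slacks* are the functions $v-(Aq)_i$ and $(pA)_j-v$. At a solution of the game, with $v$ its value, they lie in $[0,2]$.

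Let $\nu(q)=\sum_j(q_j)_-$. The standard rounding moves $q$ by $2\nu(q)$ in the $l^1$ norm, and likewise for $p$. So it increases (1) by at most $2\nu(p)+2\nu(q)$.

*From games to $l^\infty$.* Take the function $1-\xi$ for each slack $\xi$. Take also $1-p(S)$ and $1-q(S)$ for each subset $S$ of a block, including the empty set. The optimum is 1, and it is attained exactly at the solutions of the game, with $v$ the value.

At a point of error $\eta$, every slack is at least $-\eta$, and $\nu(p),\nu(q)\le\kappa\eta$. The decoded pair has error at most $(2+4\kappa)\eta$.

*From games to $l^1$.* For each block $\beta$ of rows or of columns, add variables $\lambda^\beta_\sigma$, $\sigma\in\{0,2\}^\beta$. Require that $\sum_\sigma\lambda^\beta_\sigma=1$ and that $\sum_\sigma\lambda^\beta_\sigma\sigma$ be the vector of slacks of $\beta$. Minimize
$$\|p\|_1+\|q\|_1+\sum_\beta\|\lambda^\beta\|_1.$$
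This equals $H+2\nu$, where $H\le2\kappa+2$ is the number of terms and $\nu$ is the sum of the negative parts of all their entries. The points with $\nu=0$ map onto the solutions of the game, so the optimum is $H$.

Each slack in $\beta$ is at least $-2\nu(\lambda^\beta)$. So a point of error $\eta$ is decoded to a pair of error at most $2\nu=H\eta\le4\kappa\eta$.

In the last two constructions there are exactly $\kappa$ blocks, $f_\beta$ is the part of $f$ in the block $\beta$, and $\pi$ keeps only $x$.

*From $l^1$ to $l^\infty$.* Add variables $s_\beta$ with $\sum s_\beta=0$. Take the functions
$$U+s_\beta+\langle\sigma,f_\beta(x)\rangle,\qquad \sigma\in\{\pm1\}^\beta.$$
The objective is
$$\max_\beta\big(|U+s_\beta|+\|f_\beta(x)\|_1\big)\ge U+\|f(x)\|_1/\kappa.$$
For optimal $x$, equality holds with $s_\beta=\mathrm{opt}/\kappa-\|f_\beta(x)\|_1\ge-U$. So this is a reduction, and its loss is at most $(\kappa U+\mathrm{opt})/\mathrm{opt}\le2\kappa+1$.

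*From $l^\infty$ to $l^1$.* Add variables $t$ and $\lambda^\beta_\sigma$, $\sigma\in\{\pm1\}^\beta$, subject to $\sum_\sigma\lambda^\beta_\sigma=t$ and $\sum_\sigma\lambda^\beta_\sigma\sigma=f_\beta(x)$. Since $\|\lambda^\beta\|_1\ge\max(t,\|f_\beta(x)\|_\infty)$, we have
$$(\kappa-1)|U-t|+\sum_\beta\|\lambda^\beta\|_1\ge(\kappa-1)U+\|f(x)\|_\infty.$$
Take the left side as the objective. For optimal $x$, equality holds with $t=\mathrm{opt}$ and suitable $\lambda\ge0$. So this is a reduction, and its loss is at most $2\kappa-1$. ∎

## Proof of Theorem 5

**Lemma 3.** There is an absolute constant $C_0$ with the following property. Every subspace $V\subset\mathbb R^N$, $N\ge2$, contains at most $N^3$ vectors $v_j$ with $\|v_j\|_\infty\le C_0$ whose convex hull contains the Euclidean unit ball of $V$.

*Proof.* We may assume $V\ne0$. For bounded $N$, take $\pm\sqrt N$ times an orthonormal basis of $V$.

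For large $N$, take $N^3$ independent standard Gaussian vectors $g_j$ in $V$. With probability tending to 1, all of them satisfy $\|g_j\|_\infty\le4\sqrt{\ln N}$.

For a unit vector $x\in V$, the inequality $\langle g_j,x\rangle\ge\sqrt{\ln N}$ has probability at least $1/N$. So it fails for all $j$ with probability at most $e^{-N^2}$. Apply this to a $(1/N)$-net of the unit sphere with at most $(3N)^N$ points. With probability tending to 1, every unit $x\in V$ then satisfies
$$\max_j\langle g_j,x\rangle\ge\sqrt{\ln N}-4\sqrt{(\ln N)/N}\ge\tfrac12\sqrt{\ln N}.$$
Take $v_j=2g_j/\sqrt{\ln N}$. ∎

*Upper bounds.* Identify $x$ with $f(x)$, so that the points of the source form an affine subspace $E\subset\mathbb R^N$. Write $E=x_0+V$ with $x_0\perp V$, and let $\mathrm{opt}\le U\le2\,\mathrm{opt}$.

For the $l^\infty$ norm, every solution $x$ has $\|x\|_2\le\sqrt NU$. Hence $x_0$ and $x-x_0$ satisfy the same bound. Apply Lemma 3 to $V$, and put
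$$c_j=x_0+\sqrt NUv_j,\qquad\Lambda=(C_0+1)\sqrt NU.$$
The convex hull of the $c_j$ contains all solutions. Take the game whose columns are the vectors $(c_j,-c_j)/\Lambda$, and let $\pi(p,q)=\sum q_jc_j$. Then $\Lambda\max_i(Aq)_i=\|\pi(p,q)\|_\infty$.

For the $l^1$ norm, apply Lemma 3 to $V^\perp$, and put $\Lambda=(2C_0+1)\sqrt NU$. Index the rows by the $v_j$ and the columns by the $2N+1$ vectors $c\in\{0,\pm Ue_1,\ldots,\pm Ue_N\}$. The entries are
$$\big(\|c\|_1+\sqrt N\langle v_j,c-x_0\rangle\big)/\Lambda.$$
They lie in $[-1,1]$, because $\langle v_j,x_0\rangle=\langle v_j,x\rangle$ for any solution $x$.

Let $z=\sum q_cc$, and let $\pi(p,q)$ be the orthogonal projection of $z$ on $E$. Then
$$\Lambda\max_j(Aq)_j\ge\|z\|_1+\sqrt N\,\|z-\pi(p,q)\|_2\ge\|\pi(p,q)\|_1.$$
For a solution $x$, put weight $|x_i|/U$ on the column $\mathrm{sign}(x_i)Ue_i$ for each $i$, and the remaining weight on the column 0. Then $z=x$, and the left side equals $\mathrm{opt}$.

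In both cases the value of the game is $\mathrm{opt}/\Lambda$, and $\pi$ maps solutions onto solutions. A pair of error $\eta$ has $\max(Aq)\le\mathrm{opt}/\Lambda+\eta$. So the loss is at most $\Lambda/\mathrm{opt}=O(\sqrt N)$.

*Lower bounds.* Let $n=N/2$. The two sources minimize
$$\max(1,|x_1|,\ldots,|x_n|)\qquad\text{and}\qquad\sum_{i=1}^n\big(|x_i-1|+|x_i+1|\big).$$
For both, the solution set is $[-1,1]^n$. The error of $x$ is at least $\|x-x'\|_1/n$, where $x'$ is obtained by truncating each entry of $x$ to $[-1,1]$.

Consider a reduction with finite loss $L$ to a game of size at most $M$. Put $k=\lfloor32L^2\ln M\rfloor+1$. For $\sigma\in\{\pm1\}^n$, choose a solution $(p,q)$ that maps to $\sigma$. Let $\hat p,\hat q$ be the empirical distributions of $k$ independent samples from $p$ and from $q$.

By Hoeffding's lemma, the expected maximum of $M$ centered averages of $k$ independent variables in $[-1,1]$ is at most $\sqrt{2\ln M/k}$. So the expected error of $(\hat p,\hat q)$ is at most $2\sqrt{2\ln M/k}$.

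Hence $x=\pi(\hat p,\hat q)$ satisfies $\mathbf Ex=\sigma$ and $\mathbf E\|x-x'\|_1\le n/2$. It follows that some outcome has $\langle x',\sigma\rangle\ge n/2$.

As $\sigma$ varies, there are at most $M^{2k}$ possible vectors $x'$. By Hoeffding's inequality, each of them satisfies $\langle x',\sigma\rangle\ge n/2$ for at most a fraction $e^{-n/8}$ of all $\sigma$. Therefore $2k\ln M\ge n/8$. Since $\ln M\le n/32$, this gives
$$32L^2\ln M\ge\frac n{16\ln M}-1\ge\frac n{32\ln M}.$$
So $L\ge\sqrt n/(32\ln M)\ge\sqrt N/(46\ln M)$. ∎

**Remark.** For continuous constructions, the word "onto" can be dropped from the definition of a reduction. Suppose that the coefficients of the target and of $\pi$ depend continuously on the data of the source, with all dimensions fixed. Suppose only that $\pi$ maps solutions *into* solutions. We claim that it is onto at each source used in our lower bounds.

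Targets are games or have injective $f$. So solutions of nearby targets stay bounded, and their limit points are solutions. The image of the solution set is also convex. It is therefore enough to make each vertex the unique solution of arbitrarily close sources, which can be done as follows.

- In our games, $p_0$ is the only optimal row strategy, because some optimal column strategy holds every other row strictly below the value. Add $\delta\ell$ to the constant row, where the linear form $\ell$ vanishes at the chosen vertex of the set of optimal column strategies and is positive on the rest of that set. This vertex becomes the only optimal column strategy, which suffices.
- In the $l^1$ source of Theorem 3, multiply all functions but one by $1+\delta$.
- In the Chebyshev source, replace the constant 1 by $1+\delta(n-\langle\sigma,x\rangle)$.
- In the $l^1$ source of Theorem 5, multiply each $x_i-\sigma_i$ by $1+\delta$.

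**Remark.** Our lower bounds do not concern running time. Some restriction on decoding is unavoidable, since an unrestricted decoder could solve the source by itself. Two gaps remain within our definition: the factor $\log N$ in Theorem 5, and the gap between Theorems 2(b) and 4 when $M$ is superpolynomial.

## References

Adler, I. (2013), The equivalence of linear programs and zero-sum games, *Internat. J. Game Theory* 42, 165–177.

Adler, I. and von Stengel, B. (2026), Simplified equivalence of linear programming and zero-sum games, arXiv:2612.00930.

Althöfer, I. (1994), On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199, 339–355.

Barvinok, A. (2014), Thrifty approximations of convex bodies by polytopes, *Int. Math. Res. Not.* 2014, 4341–4356.

Bloomfield, P. and Steiger, W. L. (1983), *Least Absolute Deviations: Theory, Applications, and Algorithms*, Birkhäuser.

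Braun, G., Fiorini, S., Pokutta, S. and Steurer, D. (2015), Approximation limits of linear programs (beyond hierarchies), *Math. Oper. Res.* 40; arXiv:1204.0957.

Braun, G., Pokutta, S. and Zink, D. (2019), Affine reductions for LPs and SDPs, *Math. Program.* 173; arXiv:1410.8816.

Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2016), Approximate constraint satisfaction requires large LP relaxations, *J. ACM* 63.

Ene, A. and Vladu, A. (2019), Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, *Proc. ICML*.

Gluskin, E. D. (1989), Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR-Sb.* 64, 85–96.

Grigoriev, D. (2001), Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* 259, 613–622.

Kothari, P. K., Meka, R. and Raghavendra, P. (2017), Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proc. STOC*.

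Kwan, M., Sauermann, L. and Zhao, Y. (2022), Extension complexity of low-dimensional polytopes, *Trans. Amer. Math. Soc.* 375; arXiv:2006.08836.

Lipton, R. J. and Young, N. E. (1994), Simple strategies for large zero-sum games with applications to complexity theory, *Proc. STOC*; arXiv:cs/0205035.

Schoenebeck, G. (2008), Linear level Lasserre lower bounds for certain $k$-CSPs, *Proc. FOCS*.

Vaserstein, L. N. (2006), Matrix games, linear programming, and linear approximation, arXiv:cs/0609056.

von Stengel, B. (2024), Zero-sum games and linear programming duality, *Math. Oper. Res.* 49, 1091–1108.
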